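# When High-Influence Pairs Are Unavoidable: A Converse to the Long Tail Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Zhang found that a noticeable fraction of test images owe their correct classification to a single training image. They took these high-influence pairs as evidence that the data has a long tail of rare subpopulations. A long tail does produce such pairs. We ask whether anything else can make them necessary.

For an arbitrary class of labelings over a fixed input distribution, we show that nothing else can. The deciding quantity is how well the class fits random labels assigned to $m$ *subpopulations* of frequency $1/m$, where $m$ is the sample size. If this quantity vanishes, every learner can be replaced by one for which every training example, in every dataset, has $o(1)$ influence on every prediction. The replacement uses $1+o(1)$ times as many examples and adds $o(1)$ error on each labeling in the class. If the quantity does not vanish, high-influence pairs are unavoidable for near-optimal prediction of label probabilities at a comparable sample size. In contrast, memorized examples of high marginal utility can occur for an optimal learner on a problem with no tail.

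## 1 Introduction

The long tail theory of Feldman [Fel20] explains memorization through a model of the data. The distribution is a mixture of many subpopulations, and the label of a subpopulation cannot be inferred without seeing one of its members. When much of the mass lies in subpopulations that appear about once in the dataset, an accurate learner has to rely on single examples.

Feldman and Zhang [FZ20] tested this theory by training thousands of networks on random subsets of a dataset. Their first experiment shows that many examples are memorized, and that removing them hurts more than removing random examples. Their second finds many pairs in which one training example substantially changes the accuracy on one test example.

Both findings are predicted by the theory. How strongly they support it depends on whether other kinds of learning problems predict them too. Labels may be tied together by algebraic constraints, by high-dimensional geometry, or by features that become visible only after much data has been seen. Could such a structure force a good learner to have high-influence pairs when there are no rare subpopulations to learn?

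### 1.1 Overview

To answer this question we need a notion of a long tail that does not presuppose a mixture model. We obtain one by changing the unit in the random label test of Zhang et al. [ZBH+17]. The *tail complexity* $\mathrm{tail}_N(H)$ measures how well a class $H$ correlates with random signs assigned to $N$ subpopulations of frequency at most $1/N$. It is large in the model of [Fel20] when subpopulations of that frequency carry substantial mass. It tends to zero for parities and for Gaussian halfspaces in every dimension, even when these classes can fit random labels on $N$ points.

We prove three statements.

- If a learner is close to optimal for some prior on $H$ and has high-influence pairs across a range of subsample sizes, then $H$ has a long tail (Theorem 3.1).
- If $H$ has no long tail, then any learner can be matched, on every labeling in $H$, by a learner with almost no high-influence pairs (Theorem 3.2). It can even be matched by a uniformly stable learner, whose memorization values are small on all datasets (Theorem 3.3).
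- If $H$ has a long tail, then for the squared loss some learner cannot be matched in either way (Theorem 3.4).

Thus a single parameter of the problem decides whether reliance on individual examples is necessary. For high-influence pairs, the bounds are polynomial in both directions.

The main step concerns the Bayes predictor of an arbitrary prior. Suppose that one more example would substantially move its predictions on some region. Then the average label of that region is still uncertain, so the region behaves like a subpopulation that has not yet been seen. Without a tail, the average labels of all these regions can be learned together from far fewer examples than there are regions. The Bayes risk must then drop abruptly, which can happen at only a small fraction of sample sizes. Examples with very unlikely labels escape this argument, and we handle them by exchanging the roles of the training and test example. Convex duality then removes the prior.

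### 1.2 Related Work

The closest result is in [Fel20]. Within the mixture model, it relates the cost of not fitting to the mass of frequencies of order $1/n$, in both directions (see [AT26] for a correction to its main inequality). There the subpopulations are given. Here they have to be extracted from an arbitrary class, and we know of no earlier theorem that does so.

Other necessity results concern the information stored in a model [BBF+21] or the training error in linear models [CDK22, CB26]. They are compatible with ours, which concern the influence of an example on predictions.

Subsampling makes any learner $\gamma$-uniformly stable at the price of a factor $1/\gamma$ in the sample size. Such a factor is necessary in distribution-free learning [DF18, DF20]. Chakraborty, Luo and Barber [CLB26] determine the price of stability in several specific estimation problems. Theorems 3.3 and 3.4 identify, for all classes under a fixed input distribution, when the factor can be reduced to $1+o(1)$.

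Bagging guarantees a small *average* squared influence without assumptions [SBW24, BS26], and [SGBA22] relates subsampled influences to Fourier coefficients. Bounds on this average do not distinguish one influence of size $1$ from $n$ influences of size $n^{-1/2}$, which is the distinction we need. Black-box privacy wrappers [CD20, LRSS25, SS26] preserve accuracy when the wrapped statistic is already insensitive to deletions or highly concentrated. We derive insensitivity from the structure of the class.

Several ideas are borrowed. Averaging over the sample size comes from the pinning lemma [Mon08, RT12]. The last step of Theorem 3.3 is a Lipschitz extension over subsets of the dataset, in the style of [CD20, LRSS25]. Theorem 3.4 uses a correlation statistic of the kind found in fingerprinting arguments [BUV14].

## 2 Measuring Influence and the Tail

Fix a distribution $\mu$ on an input space $X$ and a set $Y$ of $K\ge2$ labels. Let $\nu$ be the product of $\mu$ and the counting measure on $Y$. A *labeling* is a measurable $\eta:X\times Y\to[0,1]$ with $\sum_y\eta(x,y)=1$. It defines the data distribution $D_\eta$ with density $\eta$ relative to $\nu$. Let $H$ be any nonempty class of labelings. Throughout, $C$ denotes an absolute constant.

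For a learner $A$ and a dataset $S$, write $A_S(x,y)=\Pr_{h\leftarrow A(S)}[h(x)=y]$. We consider the classification error and the squared loss:
$$\mathrm{err}_m(A,\eta)=1-\mathbb E_{S\sim D_\eta^m}\int A_S\,\eta\,d\nu,\qquad \mathrm{sq}_m(A,\eta)=\mathbb E_{S\sim D_\eta^m}\int(A_S-\eta)^2d\nu .$$

**Influence:** Let $S$ have $n>m$ examples and let $I$ be a uniform $m$-subset of $[n]$. Algorithm 1 of [FZ20], run there with $m=0.7n$, estimates
$$\mathrm{infl}_m(A,S,i,z)=\mathbb E[A_{S_I}(z)\mid i\in I]-\mathbb E[A_{S_I}(z)\mid i\notin I].$$
The subsampled memorization value is the case $z=(x_i,y_i)$. We summarize the search for pairs by
$$\mathrm{maxinfl}_{m,n}(A,\eta)=\mathbb E_{S\sim D_\eta^n,\ x\sim\mu}\ \max_{i,y}|\mathrm{infl}_m(A,S,i,(x,y))| .$$
The expected fraction of test examples in a pair of influence at least $\theta$ is at most $\mathrm{maxinfl}/\theta$. For two labels, the maximum over $y$ is attained at the true label. We omit the additional filters of [FZ20] on the sign, the labels and the memorization value. Our upper bounds therefore cover their pairs, while our lower bound concerns unfiltered pairs.

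A learner is *$\gamma$-uniformly stable* if $|A_S(z)-A_{S\setminus i}(z)|\le\gamma$ for all $S$, $i$ and $z$. All its leave-one-out memorization values are then at most $\gamma$, and all its subsampled influences are at most $2\gamma$ in absolute value. This is our formalization of not memorizing. Bounding only the memorization values would be vacuous for atomless $\mu$, since predictions at the training points can be changed without affecting the loss.

**Tail complexity:** An *$N$-system* is a list of measurable functions $\varphi_1,\dots,\varphi_N:X\to[0,1]$ with $\sum_j\varphi_j\le1$ and $\int\varphi_j\,d\mu\le1/N$. We read $\varphi_j(x)$ as the probability that $x$ belongs to subpopulation $j$. Indicators of disjoint sets of mass at most $1/N$ are the basic example. With $\sigma$ uniform in $\{\pm1\}^N$, define
$$\mathrm{tail}_N(H)=\sup_{y\in Y,\ N\text{-systems }\varphi}\ \mathbb E_\sigma\sup_{\eta\in H}\sum_{j=1}^N\sigma_j\int\varphi_j(x)\,\eta(x,y)\,d\mu(x).$$
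This number lies in $[0,1/2]$. Splitting a system into groups, or scaling its functions down, shows that
$$\mathrm{tail}_{N'}(H)\le\lceil\max(N/N',N'/N)\rceil\,\mathrm{tail}_N(H).\tag{1}$$

Suppose that $X$ consists of subpopulations with frequencies $p_1,p_2,\dots$ that $H$ can label arbitrarily. Then $\mathrm{tail}_N(H)\ge\frac12\sum_{j\le N}\min(p_j,1/N)$.

Conversely, large tail complexity always comes from a structure of this kind. Mendelson and Vershynin [MV03] show that a class of functions bounded by $1$ has an $L^2$ cover at scale $t$ of size $(2/t)^{C\,\mathrm{fat}(t/C)}$, where $\mathrm{fat}$ is the fat-shattering dimension. If a system witnesses $\mathrm{tail}_N(H)>\tau$, then every $\tau/2$-cover of the functions $j\mapsto N\int\varphi_j\eta(\cdot,y)\,d\mu$ has size $e^{\Omega(\tau^2N)}$. Hence $H$ shatters $\Omega(\tau^2N/\log(1/\tau))$ subpopulations with margin $\Omega(\tau)$. Each of them has frequency between $\Omega(\tau/N)$ and $1/N$.

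**Jumps of the Bayes predictor:** All priors below are finitely supported on $H$, and no bound depends on the size of the support. Draw $\eta$ from a prior $\pi$ and $T\sim D_\eta^s$. Define
$$M_T(z)=\mathbb E[\eta(z)\mid T],\qquad b(s)=\mathbb E\int(\eta-M_T)^2d\nu,\qquad \Delta_{T,z'}=M_{T+z'}-M_T,$$
where $T+z'$ is $T$ with the example $z'$ added. The following lemma drives all our upper bounds.

**Lemma 2.1.** *Let $1\le w\le m/8$ be integers and let $\delta=\mathrm{tail}_m(H)+m^{-2}$. For $|T|=s$, further examples $z_1,\dots,z_{2w}$ drawn from $D_\eta$, and $x\sim\mu$, put*
$$J(s)=\mathbb E\max_{l\le2w,\ y\in Y}|\Delta_{T,z_l}(x,y)|.$$
*For every prior on $H$, the average of $J(s)$ over any $w$ consecutive values of $s$ is at most $4K^2\sqrt{m/w}\;\delta^{1/12}$.*

The proof is in Appendix A.

## 3 Results

The upper bounds are proved in Appendix B and the lower bound in Appendix C.

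### 3.1 Pairs of a near-optimal learner

Pairs of an arbitrary learner say nothing about the problem. For instance, the nearest neighbor rule has them when all labels are fair coins. For a near-optimal learner they certify a tail.

**Theorem 3.1.** *Let $n\ge10$, and let $m$ be uniform over any $\lfloor n/10\rfloor$ consecutive integers in $[0.5n,0.8n]$. For a prior $\pi$ on $H$ and a learner $A$, let $\xi=\mathbb E_{m,\,\eta\sim\pi}[\mathrm{sq}_m(A,\eta)-b(m)]$. Then*
$$\mathbb E_{m,\,\eta\sim\pi}\,\mathrm{maxinfl}_{m,n}(A,\eta)\le5\sqrt\xi+CK^2\big(\mathrm{tail}_n(H)+n^{-2}\big)^{1/12}.$$

### 3.2 Removing pairs and memorization when there is no tail

The next two theorems involve no prior and no optimality assumption.

**Theorem 3.2.** *Let $\mathrm{loss}$ be either $\mathrm{err}$ or $\mathrm{sq}$. Let $0<\varepsilon\le1/2$, $m\ge4/\varepsilon$, $m_0\le(1-\varepsilon)m$ and $\delta=\mathrm{tail}_m(H)+m^{-2}$. For every learner $A$ there is a learner $B$ such that, for all $\eta\in H$ and $n>m$,*
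$$\mathrm{loss}_m(B,\eta)\le\mathrm{loss}_{m_0}(A,\eta)+\varepsilon,\qquad \mathrm{maxinfl}_{m,n}(B,\eta)\le\frac nm\cdot\frac{CK^3}{\varepsilon^4}\,\delta^{1/12}.$$

**Theorem 3.3.** *In the same setting, let $0<\gamma\le1$ and $m\ge24/(\varepsilon\gamma)$. There is a $\gamma$-uniformly stable learner $B$ such that, for all $\eta\in H$,*
$$\mathrm{loss}_m(B,\eta)\le\mathrm{loss}_{m_0}(A,\eta)+\varepsilon+K^3\varepsilon^{-C/\gamma}\delta^{1/12}.$$

### 3.3 Necessity of pairs when there is a tail

**Theorem 3.4.** *Suppose that $0<\tau<\mathrm{tail}_N(H)$ and $\tau^2N\ge8\ln K$, and put $\varepsilon=2^{-12}\tau^6/\ln K$. There are a learner $A$ and an integer $m_0$ with*
$$\frac{\tau^2N}{16\ln K}\le m_0\le\frac{\tau^2N}{2\ln K}$$
*such that the following holds whenever $m_0\le m\le(1+\varepsilon)m_0$ and $m<n\le N$. If $\mathrm{sq}_m(B,\eta)\le\mathrm{sq}_{m_0}(A,\eta)+\varepsilon$ for all $\eta\in H$, then $\mathrm{maxinfl}_{m,n}(B,\eta)\ge2\varepsilon$ for some $\eta\in H$.*

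The classification error cannot replace the squared loss here, since all labelings in $H$ might share the same most likely label.

**Corollary 3.5.** *Fix $K$ and a sequence of problems $(\mu_N,H_N)$. Say that $B$ matches $A$ at size $m_0$ if it uses $m$ examples, with $m_0\le m\le(1+o(1))m_0$, and its squared loss exceeds that of $A$ by at most $o(1)$ uniformly over $H_N$. The following are equivalent.*

1. *$\mathrm{tail}_N(H_N)\to0$.*
2. *Every sequence of learners, at any sizes $m_0=\Theta(N)$, is matched by $o(1)$-uniformly stable learners.*
3. *Every such sequence is matched by learners with $\sup_\eta\mathrm{maxinfl}_{m,\lceil m/0.7\rceil}\to0$.*

*Proof.* Statement 1 implies 2 by inequality (1) and Theorem 3.3, with $\varepsilon$ and $\gamma$ tending to zero slowly enough. Statement 2 implies 3 directly. If 1 fails, Theorem 3.4 with a fixed $\tau$ contradicts 3 along a subsequence. ∎

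### 3.4 Does useful memorization already imply a long tail?

It does not. Let $\mu$ put mass $4/5$ on one point whose label is known, and spread the rest uniformly over $\{0,1\}^d$. Let $H$ label the cube by an unknown parity. Take $n=\lceil20d/3\rceil$ and $m=\lfloor0.7n\rfloor$. The learner outputs a uniformly random parity consistent with its data, which is optimal for both losses under the uniform prior.

As $d\to\infty$, a fifth of the examples have subsampled memorization value $1/2$ and the others have value $0$. Removing the memorized examples raises the error from $0$ to $10\%$. Removing equally many random examples leaves it at $0$. This reproduces the qualitative outcome of the first experiment of [FZ20]. Nevertheless,
$$\mathrm{tail}_N(H)\le(3/N)^{1/4}.$$

The ability to fit random labels does not imply a tail either. Homogeneous halfspaces under the standard Gaussian distribution fit all labelings of $N$ random points once the dimension is at least $N$. In every dimension, however,
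$$\mathrm{tail}_N(H)=O\Big(\sqrt{\ln\ln N/\ln N}\Big).$$
By Theorem 3.3, every learner for these classes can be asymptotically matched without memorization. Appendix D verifies both examples.

## 4 Discussion

The two experiments of [FZ20] have different evidential force. The outcome of the first can arise without a long tail. The outcome of the second cannot, provided that the learner is near-optimal or that its pairs are needed for its accuracy.

The upper bounds also localize. Their proofs are unchanged if the test point, the loss and the subpopulations are all restricted to a fixed subset of $X$. Stability therefore costs asymptotically nothing on a region where the class has no tail, whatever happens elsewhere.

Our results have limits. The learner $B$ depends on $\mu$ and $H$ and need not be efficient. The input distribution is fixed, so we do not cover problems in which the inputs themselves reveal the labeling. The constants are too large to give numerical conclusions for CIFAR-100 or ImageNet, and we do not claim that the exponents are optimal. We also do not know whether the exponential dependence on $1/\gamma$ in Theorem 3.3 is needed.

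## A Proof of Lemma 2.1

Every real-valued predictor $F$ computed from $s$ examples $T$ and independent randomness satisfies
$$\mathbb E\int(\eta-F)^2d\nu=b(s)+\mathbb E\int(F-M_T)^2d\nu.\tag{2}$$
In particular, $b$ is nonincreasing and $b(0)\le1$. Given $T$, the next example has density $M_T$, and Bayes' rule gives
$$M_T(z')\,M_{T+z'}(z)=\mathbb E[\eta(z)\eta(z')\mid T].\tag{3}$$
Unlabeled inputs are independent of $\eta$. On datasets of likelihood zero, let $M_T$ be any fixed labeling. Write $\tau=\mathrm{tail}_m(H)$.

We first show that uncertainty about subpopulations forces the Bayes risk to drop.

**Lemma A.1.** *Let $|T|=s$, and let $\varphi$ be an $m$-system chosen from $T$ and independent randomness. Fix $y$ and put $a_j(\eta)=m\int\varphi_j\eta(\cdot,y)\,d\mu\in[0,1]$. For every integer $k\ge1$,*
$$\mathbb E\,\frac1m\sum_j\mathrm{Var}(a_j\mid T,\varphi)\ \le\ v(s):=b(s)-b(s+k)+\frac{4m\tau}k+\frac{2k}m .$$

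*Proof.* Draw $k$ more examples $(x_t,y_t)$. Assign example $t$ the index $j_t=j$ with probability $\varphi_j(x_t)$, and no index with the remaining probability. Call $t$ active if it has an index and $y_t=y$. Then
$$\hat a_j=\frac mk\,\#\{\text{active }t:j_t=j\}$$
is an unbiased estimate of $a_j=a_j(\eta)$.

Let $\tilde a$ be the point of $\{a(\eta'):\eta'\in\operatorname{supp}\pi\}$ closest to $\hat a$ in Euclidean norm. Then $\|\tilde a-a\|^2\le2\langle\hat a-a,\tilde a-a\rangle$. Conditioning on $(\eta,T,\varphi)$ and symmetrizing gives
$$\frac1m\mathbb E\|\tilde a-a\|^2\le\frac2m\,\mathbb E\max_{\eta'}\langle\hat a-a,a(\eta')\rangle\le\frac4k\,\mathbb E\max_{\eta'}\sum_{t\text{ active}}\sigma_t\,a_{j_t}(\eta').$$
The first occurrences of the indices contribute at most $m\tau$ to the last expectation, by the definition of tail complexity. Each repeated occurrence contributes at most $1$, and the expected number of these is at most $k^2/(2m)$. Hence
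$$\frac1m\mathbb E\|\tilde a-a\|^2\le\frac{4m\tau}k+\frac{2k}m.$$

Let $\bar a=\mathbb E[a\mid T,\varphi]$ and $c=\tilde a-\bar a$. Add $\sum_jc_j\varphi_j$ to $M_T(\cdot,y)$. Since $(\sum_jc_j\varphi_j)^2\le\sum_jc_j^2\varphi_j$, this lowers the squared loss by at least
$$\frac{2\langle a-\bar a,c\rangle-\|c\|^2}m=\frac{\|a-\bar a\|^2-\|a-\tilde a\|^2}m .$$
The new predictor uses $s+k$ examples, so by (2) the expected decrease is at most $b(s)-b(s+k)$. ∎

Next we show that examples with unlikely labels have little effect in total.

**Lemma A.2.** *Let $\rho>0$. For $|T|=s$ and a further example $z'$, put*
$$R(s)=\mathbb E\Big[\mathbf 1\{M_T(z')<\rho\}\int\Delta_{T,z'}^2\,d\nu\Big].$$
*Then $\sum_{s\ge0}R(s)\le8\sqrt{K\rho}$.*

*Proof.* Fix $T$ and write $M=M_T$. By (3),
$$M(z')\Big(\sqrt{M_{T+z'}(z)}-\sqrt{M(z)}\Big)^2=\Big(\sqrt{\mathbb E[\eta(z)\eta(z')\mid T]}-\sqrt{M(z)M(z')}\Big)^2,$$
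which is symmetric in $z$ and $z'$. Since $(p-q)^2\le4(\sqrt p-\sqrt q)^2$ on $[0,1]$, exchanging the two examples yields
$$R(s)\le4\,\mathbb E\int_{M(z')<\rho}\mathbb E_z\Big(\sqrt{M_{T+z}(z')}-\sqrt{M(z')}\Big)^2d\nu(z'),$$
where $z$ has density $M$. As $\mathbb E_zM_{T+z}(z')=M(z')$, the inner expectation equals
$$2\sqrt{M(z')}\,\Big(\sqrt{M(z')}-\mathbb E_z\sqrt{M_{T+z}(z')}\Big).$$
The bracket is nonnegative for every $z'$ by Jensen's inequality. Therefore $R(s)\le8\sqrt\rho\,(\psi(s)-\psi(s+1))$, where $\psi(s)=\mathbb E\int\sqrt{M_T}\,d\nu\in[0,\sqrt K]$. The sum over $s$ telescopes. ∎

*Proof of Lemma 2.1.* Put $L=m/w\ge8$, $\rho=\delta^{1/3}$ and $k=\lceil m\sqrt\delta\rceil\le2m\sqrt\delta$. Split the examples $z_l=(x_l,y_l)$ according to whether $M_T(z_l)<\rho$.

Those with $M_T(z_l)<\rho$ contribute at most $\sqrt{2wR(s)}$ to $J(s)$, since a maximum is at most the Euclidean norm. By Lemma A.2 and concavity, the average contribution over the window is at most $4(K\rho)^{1/4}$.

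For the others, fix two labels $y,y'$ and condition on $T$ and the inputs $x_1,\dots,x_{2w}$. Let $g_l(x)=\Delta_{T,(x_l,y')}(x,y)$ if $M_T(x_l,y')\ge\rho$, and let $g_l=0$ otherwise. Partition $X$ into at most $4w$ cells according to the first $l$ that maximizes $|g_l(x)|$ and the sign of that $g_l(x)$.

For each cell $\Omega$ of positive mass, take $r=\lceil m\mu(\Omega)/2\rceil$ copies of $\mathbf 1_\Omega/(2r)$. This gives at most $m/2+4w\le m$ functions $\varphi_j$. Each has integral at most $1/m$, and their sum is $1/2$ almost everywhere. Padded with zeros, they form an $m$-system that does not depend on the labels $y_l$.

If $\varphi_j$ comes from a cell with maximizer $l$ and $M_T(x_l,y')\ge\rho$, then (3) gives
$$\int\varphi_j|g_l|\,d\mu=\Big|\int\varphi_jg_l\,d\mu\Big|=\frac{\big|\mathbb E[(a_j-\bar a_j)\,\eta(x_l,y')]\big|}{m\,M_T(x_l,y')}\le\frac1m\sqrt{\frac{\mathrm{Var}(a_j)}\rho}.$$
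Here the moments are taken under the posterior, and the last step uses Cauchy–Schwarz and $\eta^2\le\eta$. Summing over $j$ and applying Lemma A.1,
$$\mathbb E\int\max_l|g_l|\,d\mu\le2\sqrt{v(s)/\rho}.$$
Summing over $y$ and $y'$, these examples contribute at most $2K^2\sqrt{v(s)/\rho}$ to $J(s)$.

The terms $b(s)-b(s+k)$ sum to at most $k$ over the window. So the average of $v(s)$ is at most $(2L+8)\sqrt\delta\le3L\sqrt\delta$. Altogether, the average of $J(s)$ is at most
$$\big(4K^{1/4}+2\sqrt3\,K^2\sqrt L\big)\,\delta^{1/12}\le4K^2\sqrt L\;\delta^{1/12}.\qquad∎$$

## B Proofs of the Upper Bounds

Subsets of a dataset are understood as subsets of its indices. Lemma 2.1 concerns examples outside the training set. Subsampling transfers it to examples inside.

**Lemma B.1.** *Let $\Phi$ map the simplex on $Y$ to itself and be $\lambda$-Lipschitz in the maximum norm. Let $F_T(x,\cdot)=\Phi(M_T(x,\cdot))$. For a dataset $V$ with $|V|\ge s+2$, a uniform $s$-subset $T$ of $V$, and every $x$,*
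$$\max_{i,y}|\mathrm{infl}_{s+1}(F,V,i,(x,y))|\le\frac{2\lambda|V|}{|V|-s}\ \mathbb E_T\max_{z'\in V\setminus T,\ y}|\Delta_{T,z'}(x,y)|.$$

*Proof.* The influence equals $\mathbb E[F_{T+z_i}-F_{T+z_j}\mid i\notin T]$, where $j$ is uniform outside $T\cup\{i\}$. Comparing both terms with $F_T$ bounds the difference by $2\lambda$ times the maximum on the right. That maximum is nonnegative and does not depend on $i$. Finally, $\Pr[i\notin T]=(|V|-s)/|V|$. ∎

### B.1 Proof of Theorem 3.1

Influence is linear in the learner, so we treat $A-M$ and $M$ separately.

The events $i\in I$ and $i\notin I$ are disjoint and each has probability at least $1/5$. Hence every influence of $A-M$ at $x$ is at most $5\,\mathbb E_I\max_y|A_{S_I}(x,y)-M_{S_I}(x,y)|$ in absolute value. By (2), the expectation of this bound is at most $5\sqrt\xi$.

For $M$, let $w=\lfloor n/10\rfloor\ge n/20$ and apply Lemma B.1 with $s=m-1$ and $\Phi$ the identity. The examples outside $T$ split into at most ten groups of size at most $2w$. So the expected maximal influence is at most $100J(m-1)$. Lemma 2.1, with $n$ in place of $m$, completes the proof. ∎

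### B.2 One rule for all labelings

In the setting of Theorem 3.2, put
$$w=\lfloor\varepsilon m/4\rfloor,\qquad L=m/w\in[8,8/\varepsilon],\qquad s_1=m-3w,\qquad s_2=m-2w.$$
Let $\mathcal F$ be the convex set of learners on $s_1$ examples that ignore the order of the examples. For $f\in\mathcal F$, let $\bar f_S$ be the average of $f$ over the $s_1$-subsets of $S$. If $|S|<s_1$, let $\bar f_S$ be uniform on $Y$. Define
$$\Lambda(f,\eta)=\mathbb E_{V\sim D_\eta^{s_2},\ x\sim\mu}\max_{i,y}|\bar f_V(x,y)-\bar f_{V\setminus i}(x,y)|,$$
$$\mathrm{reg}(f,\eta)=\mathrm{loss}_{s_1}(f,\eta)-\mathrm{loss}_{m_0}(A,\eta).$$
Both are convex in $f$, and $\mathrm{reg}\ge-2$.

**Lemma B.2.** *Some $f\in\mathcal F$ satisfies $\mathrm{reg}(f,\eta)\le\varepsilon$ and $\Lambda(f,\eta)\le\beta:=CK^3\varepsilon^{-4}\delta^{1/12}$ for all $\eta\in H$.*

*Proof.* We first show that for any two priors $\pi_1,\pi_2$, some $f\in\mathcal F$ satisfies
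$$\mathbb E_{\pi_1}\mathrm{reg}(f,\eta)\le\varepsilon/2,\qquad\mathbb E_{\pi_2}\Lambda(f,\eta)\le\beta/2.\tag{4}$$
Put $\alpha=\varepsilon/10$, $\lambda=(\ln K)/\alpha\ge1$ and $\pi=(1-\alpha)\pi_1+\alpha\pi_2$. Lemma 2.1 for $\pi$ provides $s\in[m-4w,s_1-1]$ with $J(s)\le4K^2\sqrt L\,\delta^{1/12}$.

For the squared loss, let $\Phi$ be the identity. For the classification error, let $\Phi(p)_y\propto e^{\lambda p_y}$, so that $\langle\Phi(p),p\rangle\ge\max_yp_y-\alpha$. Both maps are $\lambda$-Lipschitz in the maximum norm. Let $f$ be the average of $F=\Phi(M)$ over the $(s+1)$-subsets of its input.

Under $\pi$, the loss of $F$ is within $\alpha$ of the optimal loss with $s+1\ge m_0$ examples. Averaging does not increase the loss, so $\mathbb E_\pi\mathrm{reg}\le\alpha$. It follows that $\mathbb E_{\pi_1}\mathrm{reg}\le3\alpha/(1-\alpha)\le\varepsilon/2$.

For $|V|=s_2$ we have
$$\bar f_V-\bar f_{V\setminus i}=\frac{s+1}{s_2}\,\mathrm{infl}_{s+1}(F,V,i,\cdot),$$
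and $w<s_2-s\le2w$. Lemma B.1 gives $\mathbb E_\pi\Lambda\le2\lambda LJ(s)$. Thus $\mathbb E_{\pi_2}\Lambda\le2\lambda LJ(s)/\alpha\le\beta/2$ for a suitable $C$, proving (4).

Now let $H'\subseteq H$ be finite. Consider the pairs $(u,v)\in\mathbb R^{H'}\times\mathbb R^{H'}$ that dominate $(\mathrm{reg}(f,\cdot),\Lambda(f,\cdot))$ coordinatewise for some $f$. They form a convex, upward closed set. If it omitted $(\varepsilon\mathbf 1,\beta\mathbf 1)$, there would be nonnegative vectors $p,q$, not both zero, with
$$\langle p,u\rangle+\langle q,v\rangle\ge\varepsilon\|p\|_1+\beta\|q\|_1$$
on the whole set. Normalize $p$ and $q$ to priors, taking any prior in place of a zero vector. Then (4) gives a contradiction. So the conclusion holds on every finite $H'$.

Finally, $\mathcal F$ is a closed, bounded, convex subset of $L^2(\nu^{s_1+1})$ and is therefore weakly compact. Each $D_\eta$ has density at most $1$, so both functionals are norm-continuous. Their sublevel sets are closed and convex, hence weakly closed. The finite intersection property gives one $f$ for all of $H$. ∎

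### B.3 Proof of Theorem 3.2

Take $f$ from Lemma B.2 and let $B=\bar f$. The loss bound follows from convexity.

Let $V$ be a uniform $s_2$-subset of $S$. For $W\subseteq S$ with $|S\setminus W|\ge s_2$ and $i\notin W$,
$$\bar f_{S\setminus W}-\bar f_{S\setminus(W\cup\{i\})}=\mathbb E\big[\bar f_V-\bar f_{V\setminus i}\ \big|\ V\cap W=\emptyset\big].\tag{5}$$
Indeed, under this conditioning, a uniform $s_1$-subset of $V$ is uniform in $S\setminus W$. Likewise, a uniform $s_1$-subset of $V\setminus i$ is uniform in $S\setminus(W\cup\{i\})$.

Taking $W=\emptyset$ and $|S|=n$ gives $\mathbb E\max_{i,y}|\bar f_S-\bar f_{S\setminus i}|\le\beta$. The theorem follows because $\mathrm{infl}_m(B,S,i,\cdot)=\frac nm(\bar f_S-\bar f_{S\setminus i})$. ∎

### B.4 Proof of Theorem 3.3

Use the same $f$. Let $d=\lceil2/\gamma\rceil\le w$, and define
$$\Gamma(S,x)=\max_{y,\ |W|\le d}|\bar f_S(x,y)-\bar f_{S\setminus W}(x,y)|.$$
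For $|S|=m$ and $|W|\le d$,
$$\Pr[V\cap W=\emptyset]=\prod_{t=0}^{|W|-1}\frac{2w-t}{m-t}\ge L^{-d}.$$
Remove the elements of $W$ one at a time and apply (5). Each step is at most $L^d\,\mathbb E_V\max_{i,y}|\bar f_V-\bar f_{V\setminus i}|$, a bound that does not depend on $W$. Hence
$$\mathbb E_{S\sim D_\eta^m,\ x\sim\mu}\,\Gamma(S,x)\le dL^d\beta\qquad\text{for all }\eta\in H.\tag{6}$$

Fix $(x,y)$ and suppress it from the notation. For a dataset $S$ of any size, put
$$\ell_j(S)=\min_{|W|\le j}\bar f_{S\setminus W},\qquad g(S)=\max_{U\subseteq S,\ 0\le j\le d}\Big[\ell_{d-j}(S\setminus U)-\frac{|U|+j}d\Big].$$
The choice $(U,j)=(\emptyset,0)$ has nonnegative value, so some maximizer has $|U|+j<d$. It follows that
$$\ell_d(S)\le g(S)\le\max_{|U|\le d}\bar f_{S\setminus U},$$
and therefore $|g(S)-\bar f_S|\le\Gamma(S,x)$.

We claim that $|g(S)-g(S\setminus i)|\le1/d$. A choice $(U,j)$ for $S\setminus i$ gives the choice $(U\cup\{i\},j)$ for $S$, at a cost of $1/d$. Conversely, take a maximizer $(U,j)$ for $S$ with $|U|+j<d$. If $i\in U$, use $(U\setminus i,j)$ for $S\setminus i$. Otherwise use $(U,j+1)$, noting that $\ell_{d-j-1}(S\setminus(U\cup\{i\}))\ge\ell_{d-j}(S\setminus U)$. This proves the claim.

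Let $B_S(x,\cdot)$ be the Euclidean projection of the vector $(g_y(S))_{y\in Y}$ onto the simplex. This projection has the form $(g_y-t)_+$, where $t$ is monotone in $g$ and commutes with adding a constant to all coordinates. It is therefore $2$-Lipschitz in the maximum norm.

Thus $B$ is $2/d\le\gamma$ uniformly stable, and $|B_S(x,y)-\bar f_S(x,y)|\le2\Gamma(S,x)$. Replacing $\bar f$ by $B$ increases either loss by at most $8\,\mathbb E\Gamma$. By (6) and $L\le8/\varepsilon\le\varepsilon^{-4}$, this is at most $K^3\varepsilon^{-C/\gamma}\delta^{1/12}$. ∎

## C Proof of Theorem 3.4

Choose a label $y_0$, an $N$-system $\varphi$ and labelings $\eta_\sigma\in H$ such that
$$\mathbb E_\sigma\sum_j\sigma_j\,a_j(\eta_\sigma)\ge\tau,\qquad\text{where now}\quad a_j(\eta)=\int\varphi_j\eta(\cdot,y_0)\,d\mu\in[0,1/N].$$
Let $\pi$ be the law of $\eta_\sigma$, and let $A=M$ be its Bayes predictor.

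**Choice of the sample size:** Put $u_t=\lfloor\tau^2N/(8\ln K)\rfloor(1+\varepsilon)^t$ for $0\le t\le\lfloor1/\varepsilon\rfloor$. All the integers $\lfloor u_t\rfloor$ lie in the range stated for $m_0$. For some $t$ we have $b(\lfloor u_t\rfloor)-b(\lfloor u_{t+1}\rfloor)\le2\varepsilon$. Set $m_0=\lfloor u_t\rfloor$.

Every permitted $m$ is at most $\lfloor u_{t+1}\rfloor$. For $|T|=m$, the hypothesis on $B$ and (2) give
$$\mathbb E\int(B_T-M_T)^2d\nu\le3\varepsilon\le\frac{m\tau^4}{64N}.\tag{7}$$

**The subpopulations remain uncertain:** Let $\bar a=\mathbb E[a\mid T]$. The inputs in $T$ are independent of $\sigma$. Given these inputs, $\bar a$ takes at most $K^m$ values, all within Euclidean distance $1/(2\sqrt N)$ of the center of $[0,1/N]^N$. The maximal inequality for Rademacher sums gives
$$\mathbb E\langle\sigma,\bar a\rangle\le\sqrt{\frac{m\ln K}{2N}}\le\frac\tau2.$$
Hence $\mathbb E\|a-\bar a\|_1\ge\tau/2$, and so $\mathbb E\|a-\bar a\|_2^2\ge\tau^2/(4N)$.

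**Predictions correlate with representatives:** For a test point $x\sim\mu$ and an example $(x_i,y_i)$, put
$$\kappa_i=\mathbf 1\{y_i=y_0\}\sum_j\varphi_j(x)\varphi_j(x_i)\in[0,1].$$
Given $(\eta,x)$, these variables are independent with mean $\bar\kappa=\sum_j\varphi_j(x)a_j\le1/N$. Let $Q(T)=\sum_{i\in T}(\kappa_i-\bar\kappa)$, so that $\mathbb EQ^2\le m/N$.

Write $n_j=\sum_{i\in T}\mathbf 1\{y_i=y_0\}\varphi_j(x_i)$. This is a function of $T$, so $\mathbb E[\bar a_jn_j]=\mathbb E[a_jn_j]=m\,\mathbb Ea_j^2$. Also $\mathbb E[\bar a_ja_j]=\mathbb E\bar a_j^2$. Integrating over $x$,
$$\mathbb E[M_T(x,y_0)Q(T)]=\sum_j\mathbb E[\bar a_j(n_j-ma_j)]=m\,\mathbb E\|a-\bar a\|_2^2\ge\frac{m\tau^2}{4N}.$$
By (7) and Cauchy–Schwarz, $\mathbb E[B_T(x,y_0)Q(T)]\ge m\tau^2/(8N)$.

**From correlation to influence:** Realize $T$ as $S_I$ with $|S|=n$, and let $\iota_i=\mathrm{infl}_m(B,S,i,(x,y_0))$. Given $(\eta,x)$, the quantity $\mathbb E_I[B_{S_I}(x,y_0)\mid i\notin I]$ is independent of $\kappa_i$. Moreover $\sum_i\iota_i=0$, because $|I|$ is fixed. Therefore
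$$\mathbb E[B_T(x,y_0)Q(T)]=\frac mn\,\mathbb E\sum_i(\kappa_i-\bar\kappa)\iota_i=\frac mn\,\mathbb E\sum_i\kappa_i\iota_i .$$
We have $\mathbb E(\sum_i\kappa_i)^2\le n/N+(n/N)^2\le2n/N$ and $|\iota_i|\le1$. Cauchy–Schwarz now yields
$$\mathbb E\max_i|\iota_i|\ge\mathbb E\max_i\iota_i^2\ge\Big(\frac{n\tau^2}{8N}\Big)^2\frac N{2n}=\frac{n\tau^4}{128N}\ge2\varepsilon .$$
This is an average over $\pi$, so the bound holds for some $\eta\in H$. ∎

## D Details of the Examples

**Parities:** Samples of size $0.7n$ and $0.8n$ contain about $14d/15$ and $16d/15$ points of the cube, respectively. Except with exponentially small probability, the former do not span a fresh point and the latter span $\mathbb F_2^d$. A random consistent parity is always correct on the span, and is correct with probability $1/2$ at each point outside it. This gives the stated memorization values and errors.

For the tail bound, let $\chi_a$ be the characters of the cube, extended by zero to the extra point. Then $\eta_a(\cdot,y)$ equals a fixed function plus or minus $\chi_a/2$, and the fixed function contributes zero in expectation.

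Put $v_a=(\int\varphi_j\chi_a\,d\mu)_{j\le N}$. Each $\|v_a\|^2$ is at most $1/N$. Bessel's inequality gives $\sum_a\|v_a\|^2\le\sum_j\int\varphi_j^2\,d\mu\le1$. Hence
$$\mathbb E\max_a|\langle\sigma,v_a\rangle|\le\Big(\sum_a\mathbb E\langle\sigma,v_a\rangle^4\Big)^{1/4}\le\Big(3\sum_a\|v_a\|^4\Big)^{1/4}\le(3/N)^{1/4}.$$

**Gaussian halfspaces:** Let $U_r$ be the Gaussian noise operator with correlation $r\in(0,1)$. Let $h$ be the indicator of a homogeneous halfspace and let $g=\sum_j\sigma_j\varphi_j$. Since $|g|\le1$ and $U_r$ is self-adjoint,
$$\langle g,h\rangle\le\|U_rg\|_2+\|h-U_rh\|_1.$$
By Sheppard's formula, the last term equals $\arccos(r)/\pi=O(\sqrt{1-r})$. Gaussian hypercontractivity, $\|U_r\varphi\|_2\le\|\varphi\|_{1+r^2}$, gives
$$\mathbb E\|U_rg\|_2^2=\sum_j\|U_r\varphi_j\|_2^2\le N^{1-2/(1+r^2)}\le N^{-(1-r)}.$$
Taking $1-r=\ln\ln N/\ln N$ proves the stated bound.
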